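# Finitely Many Options Suffice at Every Horizon in Recurrent Imperfect Information Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imperfect Information Games (IIGs) grow exponentially with their horizon. Hierarchical methods rest on the hope that a bounded set of skills, learned on a short game, stays near-optimal on arbitrarily long ones. We prove this for two-player zero-sum games with a hidden state and arbitrary private signals, under two assumptions: each player can estimate its own payoff, and each can bring the game back to a reference state with positive probability. Nobody needs to notice a return. Every such game has a uniform value, and repeating one skill is $\epsilon$-optimal at every sufficiently long horizon. The skill solves a short game whose $t$-th payoff has weight $1/(t+1)$, and it terminates by an explicit payoff-dependent rule. It can be learned without a model, at a cost independent of the horizon and of the number of hidden states. The number of options is doubly exponential in $1/\epsilon$, and we prove a matching lower bound. Neither assumption can be dropped.

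**Keywords:** hierarchical reinforcement learning, imperfect information games, uniform value, finite memory

## 1 Introduction

IIGs describe competition between agents who hold different information. Counterfactual Regret Minimization (CFR) [1] and its sampling variants [2] solve them at a cost governed by the number of information sets. That number is exponential in the horizon, even when the rules are short.

Chen et al. [3] proposed Hierarchical Deep CFR to cope with long horizons. It learns skills in the option framework [4], and their experiments show that skills from shallow games help in deeper ones. Their convergence bound, however, still counts every information set of the deep game. This leaves the premise of the approach open: *can a bounded number of options, trained at a bounded depth, be near-optimal at all depths?*

The natural attempt is to cut the game into blocks and replay a short-game equilibrium in each. But a player cannot tell where a block starts, and the opponent carries private information from block to block. It is not even clear that any one strategy, of any size, works for all long horizons. This is the problem of the *uniform value*, whose answer is negative for general signals [5].

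We answer both questions for recurrent games with observable payoffs. **(1)** We construct one skill whose repetition is near-optimal at all long horizons. Hence the uniform value exists, whatever else the players observe. **(2)** We learn the skill from sampled trajectories of bounded depth. We also give a single online learner that attains the value in every such game against every opponent. **(3)** We prove that the number of options and the convergence rate have the optimal order. **(4)** We show that with hidden payoffs the conclusion fails, even if the state is reset with probability $1/3$ at every step.

Our setting is a continuing interaction, not a single poker hand. The bounds are worst-case and large, and by (3) this is unavoidable.

## 2 Background

### 2.1 Imperfect Information Games

A game has a countable state set $S$ and, for each player $i\in\{1,2\}$, a finite action set $A_i$ and a finite signal set $O_i$. At state $s$ the players choose $a=(a_1,a_2)$. They earn $r_1(s,a)\in[0,1]$ and $r_2(s,a)=1-r_1(s,a)$. The next state and the two signals are then drawn from $P(s',o_1,o_2\mid s,a)$.

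Player $i$ sees only its own actions and signals. A strategy $\sigma_i$ maps every finite sequence of these to a distribution on $A_i$. Let $r_{i,t}$ be the payoff at step $t$, and define
$$u_i^n(s,\sigma)=\mathbb E_{s,\sigma}\Big[\frac1n\sum_{t=1}^n r_{i,t}\Big],\qquad v_i^n(s)=\max_{\sigma_i}\min_{\sigma_{-i}}u_i^n(s,\sigma).$$
The minimax theorem gives $v_1^n+v_2^n=1$.

A strategy $\sigma_i$ *secures* $x$ from $s$ if $\liminf_n\inf_{\sigma_{-i}}u_i^n(s,\sigma)\ge x$. The game has a *uniform value* at $s$ if there are numbers $v_1^*,v_2^*$ with sum $1$ such that each player $i$ can secure $v_i^*-\epsilon$ for every $\epsilon>0$.

### 2.2 The Option Framework

A *skill* is a policy together with a termination rule. Both may depend on what has happened since the skill began, as for the semi-Markov options of [4].

We measure size in a strict version of the one-step option model of [3], where the current option is the player's only memory. The player draws
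$$a_t\sim\sigma^L(\cdot\mid z_t),\qquad z_{t+1}\sim\sigma^H(\cdot\mid z_t,a_t,o_t).$$
The *number of options* is the number of values $z_t$ can take.

## 3 Related Works

Equilibria of a finite game tree can be learned from a number of trajectories nearly linear in the number of information sets, which is optimal in general [6, 7]. For games with a hidden state, better bounds are known under revealing observations [8] or information sharing [9]. Online learners that attain the value are known for matrix games [10], for games with an observed state [11, 12], and for connected single-agent problems with a hidden state [13]. **These results do not give horizon-independent strategies when both players have private information about an evolving state.**

The uniform value exists in finite stochastic games with perfect monitoring [14], where the irreducible case is classical [15]. It also exists with incomplete information on one side [16] and with a better-informed controller [17]. For a single agent it exists [18] and finite memory suffices [19]. Ziliotto [5] disproved Mertens' conjecture that the values of all finite games with signals converge.

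The closest positive results assume ergodicity. Gensbittel and Renault [20] treat two independent, uncontrolled, privately observed Markov chains with public actions. Chatterjee et al. [21] treat ergodic games in which both players see the actions and nothing else. Both works use the structure of beliefs. For general signals, beliefs form infinite hierarchies, and the space of information structures is not totally bounded in the relevant metric [22]. **To our knowledge, ours is the first uniform-value theorem for a controlled hidden state with arbitrary private signals on both sides.** It does not subsume [20, 21], which need no payoff observations.

Several ingredients have earlier sources. Payoff-dependent random stopping goes back to the Big Match [23], homing by random play appears in [13], and our potential is a gambler's wealth in the style of Kelly [24]. Our negative results let a small referee exploit two competing players, as in [25]. One of them uses the tamper-evident secret sharing of [26].

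## 4 Methodology

**First,** we state the assumptions. **Second,** we turn a strategy for a short weighted game into a skill with a guarantee from every state. **Finally,** we derive the uniform value and the learning results.

### 4.1 Preliminaries

**Assumption 1 (observable payoffs).** Each player has a function $\hat r_i:A_i\times O_i\to[0,1]$ with $\mathbb E[\hat r_i(a_i,o_i)\mid s,a]=r_i(s,a)$ for all $s,a$.

This holds whenever players see their realized rewards, as is usual in reinforcement learning.

**Assumption 2 ($(L,\gamma)$-recurrence).** There are a state $s_0$, an integer $L\ge1$ and $\gamma>0$ with the following property. If either player acts uniformly at random, then from every initial state $s_1$ and against every opponent,
$$\frac1L\sum_{d=1}^L\Pr(s_{d+1}=s_0)\ge\gamma .$$

A game that moves to $s_0$ with probability at least $\gamma$ at each step is $(1,\gamma)$-recurrent.

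For finite $S$, it suffices that each player could force a visit to $s_0$ with positive probability, from every state, if states were public. To see this, let $W_0=\{s_0\}$. Obtain $W_{k+1}$ by adding the states where every opponent action has a reply that enters $W_k$ with positive probability. These sets exhaust $S$, since otherwise the opponent could stay outside them forever. So uniform play reaches $s_0$ within $|S|-1$ steps with probability bounded below, and $L=|S|$ works.

Both assumptions are in force throughout Section 4, except in Corollary 1.

### 4.2 The Harmonic Skill

The *harmonic game* $G_N$ starts at $s_0$, lasts $N$ steps, and pays player $i$
$$\frac1{\Lambda_N}\sum_{t=1}^N\frac{r_{i,t}}{t+1},\qquad\text{where }\Lambda_N=\sum_{t=1}^N\frac1{t+1}\ge\log\frac{N+2}2 .$$
Let $g_i^N$ be its value for player $i$, and put
$$\Delta_N=\frac{\log\big((L+2)/\gamma\big)}{\Lambda_N}.$$

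Given a strategy $\sigma_i$ for $G_N$ and a target $c\in[0,1]$, the *harmonic skill* has two phases.

- *Homing.* Draw $d$ uniformly from $\{1,\dots,L\}$ and act uniformly at random for $d$ steps.
- *Play.* Follow $\sigma_i$ for at most $N$ steps, as though $G_N$ had just begun. After step $t$ of this phase, terminate with probability
$$\beta_t=\frac{1+c-\hat r_{i,t}}{t+2}.\tag{1}$$

The *repeated skill* restarts this routine whenever it ends, forgetting everything.

**Theorem 1.** *Suppose $\sigma_i$ earns at least $g$ in $G_N$ against every opponent, and let $c=\max\{0,g-\Delta_N\}$. The repeated skill has at most $L+N(|A_i||O_i|)^N$ options. From every state, against every opponent and for every $n$, it satisfies*
$$u_i^n\ge c-\frac{N+L}{n}.$$
*Moreover, $\liminf_n\frac1n\sum_{t\le n}r_{i,t}\ge c$ almost surely.*

Rule (1) limits the expected shortfall of the play phase to $2$, wherever that phase starts. If it happens to start at $s_0$, its expected surplus grows like $N^{g-c}$. Rare successes of homing therefore pay for all the failures. The proof is in Appendix A.

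### 4.3 Equilibria for All Horizons

For $\epsilon\in(0,1)$, let $N_\epsilon=\big\lceil 2\big((L+2)/\gamma\big)^{4/\epsilon}\big\rceil$.

**Theorem 2.**

1. *The game has a uniform value $(v_1^*,v_2^*)$, the same at every state, and $|g_i^N-v_i^*|\le\Delta_N$ for every $N$.*
2. *Take $N=N_\epsilon$ and $g\ge g_i^N-\epsilon/4$ in Theorem 1. The repeated skill earns $u_i^n\ge v_i^*-\epsilon$ from every state, against every opponent, for all $n\ge4(N+L)/\epsilon$. The two players' repeated skills form a $2\epsilon$-Nash equilibrium of all these $n$-step games at once.*
3. *For all $s$ and $n\ge2$,*
$$|v_i^n(s)-v_i^*|\le\frac{4\log((L+2)/\gamma)}{\log n}+\frac{2\sqrt n+L+1}{n}.$$

Neither $N_\epsilon$ nor the rate depends on the numbers of states, actions or signals. For a finite game, part 1 approximates the uniform value by solving one finite zero-sum game.

When signals are numerous enough, both assumptions are generic. Mertens' conjecture then holds for almost every game, in the stronger uniform sense.

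**Corollary 1.** *Fix finite sets $S,A_i,O_i$ with $|O_i|\ge|S||A_{-i}|$ for both players. For Lebesgue-almost every kernel $P$ and every payoff function, the uniform value exists. Each player can secure it up to any $\epsilon>0$ with finitely many options. Payoffs need not be announced.*

Both proofs are in Appendix B.

### 4.4 Model-Free Extension

Any solver for finite IIGs can supply $\sigma_i$, including CFR. For a sample bound we use Balanced FTRL [7, Section 4]. Consider a zero-sum game with perfect recall, depth $h$, rewards in $[0,1]$ and $D$ pairs of an information set and an action. With probability $1-p$, that algorithm finds an $\eta$-Nash equilibrium from $O(hD\log(D/p)/\eta^2)$ trajectories.

**Proposition 1.** *Let $N=N_\epsilon$ and $D=\sum_iN(|A_i||O_i|)^N$. With probability $1-p$, the skills of Theorem 2(2) can be learned from $O(ND\log(D/p)/\epsilon^2)$ trajectories of length $N$ started at $s_0$. No state is ever observed.*

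The value can also be attained with no simulator and no knowledge of $L$ or $\gamma$.

**Theorem 3.** *There is a strategy that depends only on $A_i$, $O_i$ and $\hat r_i$ and has the following property. In every game satisfying Assumptions 1 and 2, from every state and against every opponent, $\liminf_n\frac1n\sum_{t\le n}r_{i,t}\ge v_i^*$ almost surely.*

Both proofs are in Appendix C.

## 5 Pseudo Code

**Algorithm 1: Training and deploying the harmonic skill**

1. Set $N=N_\epsilon$ and $\eta=\epsilon/16$.
2. Compute an $\eta$-Nash equilibrium $(\sigma_1,\sigma_2)$ of $G_N$ by self-play.
3. Estimate player $i$'s payoff under this profile to within $\eta$. Call the estimate $\hat g_i$.
4. Set $c=\max\{0,\hat g_i-2\eta-\Delta_N\}$.
5. In the long game, player $i$ repeats:
   - Act uniformly at random for $d\sim\mathrm{Unif}\{1,\dots,L\}$ steps, then clear the local history.
   - For $t=1,\dots,N$: act by $\sigma_i$, observe $\hat r_{i,t}$, and leave this inner loop with probability (1).

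## 6 Optimality of the Main Results

One might expect frequent resets to make a short memory sufficient. They do not.

**Theorem 4.** *There is an absolute $\epsilon_0>0$ such that the following holds for all $\gamma\in(0,1/4]$ and $\epsilon\in(0,\epsilon_0]$. Put $H=\lfloor\gamma^{-1/(60\epsilon)}\rfloor$. Some $(1,\gamma)$-recurrent game, with publicly announced payoffs and $H^{O(1)}$ states, actions and signals, satisfies:*

1. *$v_1^H(s)>v_1^*+\epsilon$ at some state $s$.*
2. *No strategy with at most $\exp(\sqrt H/10)$ options secures $v_i^*-\epsilon$, for either player and from any state. This remains true if $\sigma^H$ and $\sigma^L$ may depend on the time.*

Part 1 shows that the rate $\log(1/\gamma)/\log n$ in Theorem 2 is optimal up to an absolute constant. In these games Theorem 2 uses $\exp(\gamma^{-O(1/\epsilon)})$ options. By part 2, the number they require is therefore
$$\exp\big(\gamma^{-\Theta(1/\epsilon)}\big).$$
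The proof is in Appendix D.

## 7 Ablation Study Results

We remove each assumption in turn. The proofs are in Appendix E.

**Observable payoffs.** Call a game *blind* if each player has only one possible signal.

**Theorem 5.** *From any finite blind game $G$ with a given initial state, one can construct a finite $(1,1/3)$-recurrent game $G'$ and a state $s^*$ with the following property. A player can secure $x$ in $G$ if and only if it can secure $(1+x)/3$ in $G'$ from $s^*$. In particular, some finite $(1,1/3)$-recurrent game has no uniform value at $s^*$.*

Blind one-player games have a uniform value [18], but no algorithm approximates it to arbitrary accuracy [27]. So the computability in Theorem 2 is also lost without Assumption 1.

**Recurrence.** The next example is in the spirit of [28].

**Proposition 2.** *Some finite game with publicly announced payoffs has no uniform value.*

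## 8 Conclusion

In recurrent zero-sum IIGs with observable payoffs, one skill trained at a bounded depth is near-optimal at all sufficiently large depths. Private information never has to be summarized by beliefs, because the termination rule absorbs the error of a wrong start. This gives the uniform value, strategies with an optimal order of options, and model-free learning. Our hard games grow with $1/\epsilon$. Whether a fixed finite game can converge only logarithmically remains open.

## Appendix A: Proof of Theorem 1

An option stores either the homing countdown or a local history of length less than $N$. This gives the count. The payoff claims are trivial if $c=0$, so assume $c=g-\Delta_N$.

Call $\hat r_{i,t}-c\in[-1,1]$ the *surplus* of a step.

**Lemma 1.** *Let $x_1,\dots,x_N\in[-1,1]$, and define*
$$w_t=\prod_{j<t}\Big(1-\frac{1-x_j}{j+2}\Big).$$
*Then*
$$\sum_{t=1}^Nw_tx_t\ \ge\ \exp\Big(\sum_{t=1}^N\frac{x_t}{t+1}\Big)-2 .$$

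*Proof.* Let $M_t=\prod_{j\le t}\big(1+\frac{x_j}{j+1}\big)$, with $M_0=1$. Then
$$w_t=\prod_{j<t}\frac{j+1+x_j}{j+2}=\frac{2M_{t-1}}{t+1},\qquad\text{so}\qquad w_tx_t=2(M_t-M_{t-1}).$$
The sum therefore equals $2M_N-2$. We have $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, and $\sum_{t\ge1}(t+1)^{-2}=\pi^2/6-1<\log2$. Hence $2M_N\ge\exp\big(\sum_t x_t/(t+1)\big)$. ∎

**Lemma 2.** *Given the full history before a run of the skill, the run has nonnegative expected total surplus.*

*Proof.* Condition on the full history at the end of homing, including the hidden state $s$. The opponent's continuation is then some strategy $\sigma_{-i}$.

Generate $N$ uninterrupted steps from $s$ under $(\sigma_i,\sigma_{-i})$, with surpluses $x_1,\dots,x_N$. Afterwards draw the termination time $\tau\le N$ by rule (1). The termination coins affect nothing before they stop the run. So the first $\tau$ steps have the law of the real play phase.

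Given the uninterrupted play, $\Pr(\tau\ge t)=w_t$. By Lemma 1,
$$\mathbb E\sum_{t\le\tau}x_t\ \ge\ \mathbb E\exp\Big(\sum_{t=1}^N\frac{x_t}{t+1}\Big)-2 .$$
The right side is at least $-2$ for every $s$. If $s=s_0$, the uninterrupted play is a play of $G_N$. By Assumption 1, the exponent then has mean at least $\Lambda_N(g-c)=\log((L+2)/\gamma)$. By Jensen's inequality, the right side is at least $(L+2)/\gamma-2$.

Homing ends at $s_0$ with probability at least $\gamma$ by Assumption 2, and its own surplus is at least $-L$. The expected total is thus at least $-L-2+\gamma\cdot(L+2)/\gamma=0$. ∎

Whether a run starts by step $n$ is decided before it starts. By Lemma 2, the runs that do so have nonnegative expected total surplus. They extend at most $N+L$ steps past $n$, and each such step has surplus at most $1$. Therefore
$$\mathbb E\sum_{t\le n}(\hat r_{i,t}-c)\ge-(N+L).$$
Assumption 1 turns this into the stated bound.

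For the last claim, apply the strong law for bounded martingale differences twice: to the centered surpluses of the runs, and to $\hat r_{i,t}-r_{i,t}$. ∎

## Appendix B: Proof of Theorem 2 and Corollary 1

**Theorem 2.** Apply Theorem 1 to an optimal strategy of player 1 in $G_N$ and an optimal strategy of player 2 in $G_{N'}$. Play the two repeated skills against each other and let $n\to\infty$. Payoffs sum to $1$, so
$$(g_1^N-\Delta_N)+(1-g_1^{N'}-\Delta_{N'})\le1 .$$
Exchanging $N$ and $N'$ gives $|g_1^N-g_1^{N'}|\le\Delta_N+\Delta_{N'}$. Since $\Delta_N\to0$, the sequence $g_i^N$ has a limit $v_i^*$. It satisfies $|g_i^N-v_i^*|\le\Delta_N$ and $v_1^*+v_2^*=1$.

By Theorem 1, each player has, for every $N$, a strategy with
$$u_i^n\ge v_i^*-2\Delta_N-(N+L)/n\tag{2}$$
for all $n$, all states and all opponents. This proves part 1.

For part 2, $N=N_\epsilon$ gives $\Delta_N\le\epsilon/4$. Hence $c\ge g_i^N-\epsilon/2\ge v_i^*-3\epsilon/4$, and Theorem 1 gives $u_i^n\ge v_i^*-\epsilon$. The opponent's guarantee holds any deviation to $v_i^*+\epsilon$.

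For part 3, apply (2) to both players with $N=\lceil2\sqrt n\rceil$, for which $\Lambda_N\ge\frac12\log n$. ∎

**Corollary 1.** Almost every kernel has only positive entries, so Assumption 2 holds with $L=1$.

For each $a_i$, consider the matrix $\Pr(o_i\mid s,a_i,a_{-i})$ with rows $(s,a_{-i})$ and columns $o_i$. It has full row rank for a kernel whose signal reveals $(s,a_{-i})$. So some maximal minor is a nonzero polynomial in the kernel, and the rank is full almost everywhere.

The linear equations in Assumption 1 then have a real solution $\hat r_i$. Apply $x\mapsto\frac12+\theta(x-\frac12)$ to payoffs and estimators, with $\theta>0$ small. This puts the estimators in $[0,1]$ without changing the game strategically. Theorems 1 and 2 now apply. ∎

## Appendix C: Proof of Proposition 1 and Theorem 3

**Proposition 1.** Regard the joint history of actions and signals as the state of $G_N$. Pay $\Lambda_N^{-1}\sum_t\hat r_{1,t}/(t+1)$ in one extra final step. This is a finite game with perfect recall, the same expected payoffs, depth $N+1$ and $O(D)$ pairs.

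Run step 2 of Algorithm 1 with Balanced FTRL, and step 3 with $O(\log(2/p)/\eta^2)$ further trajectories. Allow each step failure probability $p/2$. When both succeed, $\sigma_i$ earns at least $g=\hat g_i-2\eta$ against every opponent. Also $g\ge g_i^N-4\eta=g_i^N-\epsilon/4$, so Theorem 2(2) applies. ∎

**Theorem 3.** By (2), there are numbers $\epsilon_k\to0$ such that one mixture of pure $k$-step strategies earns an expected average of at least $v_i^*-\epsilon_k$, from every state and against every opponent. Let $J_k$ be the number of pure $k$-step strategies.

Routine $R_k$ plays $B_k=1+\lceil2k^2J_k\log J_k\rceil$ blocks of $k$ steps. It selects a pure strategy for each block by Exp3 and feeds back the block's average of $\hat r_i$.

Even against an adaptive adversary, Exp3 has expected regret at most $\sqrt{2B_kJ_k\log J_k}\le B_k/k$ relative to any fixed arm [29, Theorem 3.1]. The same then holds relative to any fixed mixture. The mixture above has conditional mean at least $v_i^*-\epsilon_k$ in every block, whatever came before. So, given any past, $R_k$ earns an expected average of at least $v_i^*-\epsilon_k-1/k$.

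Play $R_{k(1)},R_{k(2)},\dots$ in turn, where $k(j)\to\infty$ so slowly that the $j$-th routine has length $O(j^{1/4})$. This schedule does not depend on the game. The centered total payoffs of the routines are martingale differences with variances $O(j^{1/2})$, so their partial sums are $o(j)$ almost surely. The first $j$ routines take at least $j$ steps, and the unfinished routine has $O(j^{1/4})$ steps. The claim follows. ∎

## Appendix D: Proof of Theorem 4

The game survives resets by leaving its state with the players in secret-shared form. A player who tampers with its share starts an unfavorable payoff sequence, and stopping that sequence early does not help.

Put $\delta=6\epsilon$ and $m=\lfloor\sqrt H\rfloor-2$, and fix a prime $q\in[H^6,2H^6]$. Since $H\ge4^{1/(60\epsilon)}-1$, a small $\epsilon_0$ ensures that $\delta\le1/2$, that $H\ge225$, and that
$$\frac2H+H^2\Big(\frac2q+(3/4)^m\Big)<\frac\epsilon2.\tag{3}$$

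### Part I: payoff sequences

Let $T_0=0$, $\ell_k=1+\lfloor\delta T_{k-1}/2\rfloor$ and $T_k=T_{k-1}+\ell_k$. Let $K$ be the least index with $T_K\ge H$. A sign vector $y\in\{\pm1\}^K$ pays player 1 the amount $r_t=(1+y_k)/2$ at each step $t\in(T_{k-1},T_k]$. Let $\mu^\pm$ be the law of independent signs with mean $\pm\delta$.

**Lemma 3.** *(a) Under $\mu^+$, every stopping time $1\le\tau\le H$ of the payoff sequence satisfies $\mathbb E\sum_{t\le\tau}(r_t-\frac12-\frac\delta4)\ge0$. (b) $\sum_y\min\{\mu^+(y),\mu^-(y)\}\ge\gamma$.*

*Proof.* (a) Let $\kappa$ be the index of the block containing $\tau$. It is a stopping time for the signs. At most $\ell_\kappa-1\le\delta T_\kappa/2$ steps of that block come after $\tau$, so
$$\sum_{t\le\tau}(2r_t-1)\ge\sum_{k\le\kappa}y_k\ell_k-\frac\delta2T_\kappa .$$
By optional stopping, the right side has mean $\frac\delta2\mathbb ET_\kappa\ge\frac\delta2\mathbb E\tau$.

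(b) We have $T_1=1$ and $T_k\ge(1+\delta/2)T_{k-1}$. Thus $K\le2+\frac{5}{2\delta}\log H$, and $\delta^2K\le\frac72\delta\log H$. By Cauchy–Schwarz,
$$\sum_y\min\{\mu^+,\mu^-\}\ge\tfrac12\Big(\sum_y\sqrt{\mu^+\mu^-}\Big)^2=\tfrac12(1-\delta^2)^K .$$
Finally, $\frac12(1-\delta^2)^K\ge\frac12e^{-4\delta^2K/3}\ge\frac12H^{-5\delta}\ge\frac12\sqrt\gamma\ge\gamma$. ∎

Let $\mu^0$ be $\min\{\mu^+,\mu^-\}$, normalized. By (b), there are probability laws $\nu^\pm$ with
$$\mu^\pm=\gamma\mu^0+(1-\gamma)\nu^\pm.\tag{4}$$
All five laws are exchangeable. Their signs can therefore be drawn one at a time, knowing only how many were drawn and how many were positive.

### Part II: the game

A *session* has one of these five laws and lasts at most $H$ steps. It pays according to its signs, and announces its age and payoff at every step.

Its steps are also grouped into *quizzes* of $m+2$ steps. Each quiz has a secret uniform index $j\in\{1,\dots,m\}$. The first $m$ steps announce fresh uniform bits $b_1,\dots,b_m$. The next step announces $j$. At the last step each player must answer $b_j$.

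To continue a session it suffices to know its *record*: the law, the age, the number of positive signs, the current sign, $j$, and $b_j$ once it is drawn. There are fewer than $q$ records, so we identify them with elements $w\in\mathbb F_q$. Following [26], a *codeword* for $w$ is a triple $(w,\rho,\rho^3+w\rho)$ with $\rho\in\mathbb F_q$.

The states are $s_0$, $s^+$, $s^-$ and all pairs $(e_1,e_2)$ of vectors in $\mathbb F_q^3$. An action consists of a *report* in $\mathbb F_q^3$ and an answer bit. One step proceeds as follows.

1. *Recover.*
   - At $s^\pm$, open a session with law $\mu^\pm$.
   - At $(e_1,e_2)$, player $i$'s report is false if it differs from $e_i$. Open a session with law $\nu^+$ if only player 2's report is false, $\nu^-$ if only player 1's is, and $\mu^0$ if both are.
   - If neither report is false, or the state is $s_0$, add the reports. If the sum is a codeword for a record, resume that session. Otherwise open one with law $\mu^0$.
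2. *Check a resumed session.* If it has lasted $H$ steps, it *expires* and is replaced by a new session with law $\mu^0$. Otherwise, if an answer is due and someone is wrong, it is also replaced. The new law is $\mu^+$ if only player 2 is wrong, $\mu^-$ if only player 1 is, and $\mu^0$ if both are.
3. *Advance.* Play one step of the session. Encode its new record with a fresh uniform $\rho$. Split the codeword as $e_1'+e_2'$ with $e_2'$ uniform, and send $e_i'$ to player $i$ alone. Independently, move to $s_0$ with probability $\gamma$, and otherwise to $(e_1',e_2')$.

The game is $(1,\gamma)$-recurrent and has size $H^{O(1)}$. From $s_0$ it is symmetric between the players, so $v_1^*=v_2^*=1/2$.

### Part III: play against an honest player

Let player 1 be *honest*: it reports its last share, and answers correctly every quiz it has seen in full. The shares sent to player 2 are uniform and independent of the records and of the values $\rho$.

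Suppose player 2 adds $(d_1,d_2,d_3)\ne0$ to its share. The sum is again a codeword only if
$$3d_2\rho^2+(3d_2^2+d_1)\rho+d_2^3+(w+d_1)d_2-d_3=0 .$$
This is a nonzero polynomial in $\rho$ of degree at most two. So an altered share is accepted with probability at most $2/q$. Call this event a *forgery*.

Consider the *ideal game*, in which forgeries are rejected like any other invalid sum. Whether the current state is $s_0$ is independent of everything player 2 has seen. By (4), an altered share therefore opens a session whose signs have law $\mu^+$. A wrong answer by player 2 does the same.

Fix the earlier observations and all randomness other than this session's law and signs. The session's length, truncated at any fixed deadline, is then a stopping time of its payoffs. So Lemma 3(a) applies to each such session.

*Proof of part 1.* Start at $s^+$. Nothing expires during the first $H$ steps, so in the ideal game all sessions have law $\mu^+$. Summing Lemma 3(a) over the sessions and accounting for forgeries gives
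$$v_1^H(s^+)\ge\tfrac12+\tfrac\delta4-\tfrac{2H}q>\tfrac12+\epsilon .$$

*Proof of part 2.* By symmetry, let player 2 be the one with $Z\le\exp(\sqrt H/10)\le e^{m/8}$ options.

We first show that, given any past, player 2 completes a fresh quiz correctly with probability at most $3/4$. Ignoring interruptions can only increase this probability. Fix the payoffs, player 2's shares and its random coins, all of which are independent of $(b,j)$. Its option just before it sees $j$ is then a function $f(b)$, and its answer is a function $\phi(f(b),j)$. Its success probability is at most
$$\mathbb E_b\max_z\frac1m\sum_{j=1}^m\mathbf 1\{\phi(z,j)=b_j\}\le\frac12+\sqrt{\frac{\log Z}{2m}}\le\frac34,$$
by Hoeffding's lemma. An expiring session has passed at least $m$ quizzes. So in the ideal game a new session expires with probability at most $(3/4)^m$.

Now take any window of $H^2$ steps after the first step. Inside this window, reject forgeries, and give law $\mu^+$ to the successor of any session that opens and expires there. These changes matter with probability at most $H^2(2/q+(3/4)^m)$.

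Discard the session in progress at the start of the window and the next one. Together they occupy at most $2H$ steps. Every later session in the window has law $\mu^+$. By Lemma 3(a) and (3), the expected average payoff of player 1 over the window in the real game is at least
$$\frac12+\frac\delta4-\frac2H-H^2\Big(\frac2q+(3/4)^m\Big)>\frac12+\epsilon .$$
The same bound holds for every window, so player 2 does not secure $1/2-\epsilon$. ∎

## Appendix E: Proof of Theorem 5 and Proposition 2

**Theorem 5.** Add to $G$ two absorbing states $\bot_1$ and $\bot_2$, where $\bot_i$ pays $0$ to player $i$. Change each original payoff $r_i$ to $(1+r_i)/3$. Call the states of this enlarged game *secrets*, and identify them with the elements of a cyclic group $W$.

The states of $G'$ are $s^*$, $s_0$ and the pairs in $W^2$. Each player submits an action of $G$ and a report in $W$. The current secret is determined as follows.

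- At $s^*$, it is the initial state of $G$.
- At $s_0$, it is the sum of the reports.
- At $(e_1,e_2)$, it is $e_1+e_2$ if each player $i$ reports $e_i$. Otherwise it is $\bot_i$, for the least $i$ whose report is false.

The secret and the actions determine the payoff, which is not announced, and the next secret $w$. Split $w=e_1'+e_2'$ uniformly and send $e_i'$ to player $i$ alone. Move to $s_0$ with probability $1/3$, and otherwise to $(e_1',e_2')$.

Let player $i$ use any strategy $\sigma_i'$. Its signals are independent uniform elements of $W$. So $\sigma_i'$ induces a law on action sequences of $G$, that is, a strategy $\sigma_i$ in $G$, which does not depend on the opponent. Suppose the opponent always reports its last share and follows a strategy $\sigma_{-i}$ of $G$. We claim that for every $t$,
$$\mathbb E\,r'_{i,t}\le\big(1+\mathbb E_{\sigma_i,\sigma_{-i}}r_{i,t}\big)/3.\tag{5}$$

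Condition on player $i$'s signals and coins. This fixes its actions and the steps at which it alters its share.

- If it alters no share through step $t$, the secret follows $G$ and (5) holds with equality.
- Otherwise consider its last alteration up to step $t$. With probability $2/3$ the state at that step is not $s_0$. The secret then becomes $\bot_i$ and stays there through step $t$. The expected payoff is at most $1/3$, and (5) holds again.

By (5), if $\sigma_i'$ secures $(1+x)/3$, then $\sigma_i$ secures $x$. Conversely, let a player report honestly and follow a strategy that secures $x$ in $G$. Applying (5) to its opponent shows that it secures $(1+x)/3$.

For the final claim, let $G$ be the Big Match [23] played blind. Player 2 picks $y_t\in\{0,1\}$. Player 1 either continues and earns $y_t$, or stops and earns $1-y_t$ now and forever.

Against any strategy of player 1, player 2 can play $1$ until the remaining probability of ever stopping is below $\eta$, and $0$ afterwards. So player 1 secures no more than $0$.

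At horizon $n$, however, a stopping time uniform on $\{1,\dots,n+1\}$ earns player 1 an expected total of $\sum_{t\le n}\frac{n+1-t}{n+1}=n/2$ against every sequence $y$. So player 2 secures no more than $1/2$.

In $G'$ these limits become $1/3$ and $1/2$, whose sum is below $1$. ∎

**Proposition 2.** We use zero-sum payoffs in $[-2,2]$, which can be rescaled. A hidden fair coin makes one player the *owner*. Each player may secretly press a button once. Payoffs are $0$ until the owner presses. From then on the owner receives $2$ per step if the other player pressed strictly earlier, and $1$ otherwise.

Payoffs are announced, but they reveal nothing until the outcome is fixed. A strategy is therefore a random pressing time, possibly infinite.

Fix a strategy of either player. Let the opponent press at a time $t$ so late that the first player presses at a finite time $\ge t$ with probability at most $\eta$. If the first player presses before $t$, its long-run expected payoff is $(1-2)/2$. If it never presses, that payoff is $(0-1)/2$. Letting $\eta\to0$, neither player secures more than $-1/2$. ∎
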